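# Minimax Optimal Vine Sampling under Variance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the surrogate objective of trust region policy optimization, or its gradient, can be estimated from $n$ rollouts of a simulator with resets and common random numbers. We consider finite-horizon problems with arbitrarily many states, under known bounds on the second moment of the score and on the variances of differences between coupled returns. The minimax mean squared error over all adaptive estimators is exactly $\Gamma^2/(1+\sqrt{\lfloor n/2\rfloor})^2$, where $\Gamma$ is the value of an explicit convex program. On an example of horizon $H$, both the vine estimator and the single path estimator with a constant baseline are worse by a factor of order $H$. If random numbers cannot be reused and states can be restored at only $k$ time steps, fixed in advance, the unavoidable worst-case loss for large $n$ is a factor $\Theta(H^{1/k})$.

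## 1 Introduction

Monte Carlo estimators of the policy gradient differ in where their rollouts separate. (1) Single path methods use unrelated trajectories. (2) Group methods run several trajectories from one initial state and compare their returns (Kool et al., 2019; Shao et al., 2024). (3) Vine methods restore an intermediate state and try several actions there, often with common random numbers (CRN) for the rest of the episode (Schulman et al., 2015; Kazemnejad et al., 2024).

In introducing trust region policy optimization (TRPO), Schulman et al. (2015) observed that the vine gives more accurate advantages than a single path, at a higher simulation cost. They compared the two experimentally. This leaves open which is better for a fixed budget, and whether some other use of resets and CRN is much better than both.

We first compute the exact minimax error, over all adaptive uses of the simulator, for any given bounds on the variances of coupled return differences. The optimal estimator uses two rollouts at a time, lets them differ on a set of time steps, and draws the differing actions from a tilted version of the policy. We then determine, up to constants and for large budgets, the error when resets are possible only at certain times and CRN is unavailable. Finally, we compare with the original estimators. Both can lose a factor of order $H$ on the same problem. Moreover, for tabular softmax policies, a vine with uniformly placed, full-length branches is never much better than a pair of rollouts that separate at the initial state, however effective CRN is.

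## 2 Preliminaries

Consider a finite Markov decision process (MDP) with decision times $[H]=\{1,\dots,H\}$, whose states record the time. The return is $G=\sum_{t=1}^{H+1}r(s_t)$, with any discounting absorbed into $r$. A simulator and a policy $\pi$ generate a trajectory by
$$s_1=f_0(\xi_0),\qquad a_t=h(s_t,\omega_t),\qquad s_{t+1}=f(s_t,a_t,\xi_t).$$
Here the $\xi_t$ and $\omega_t$ are independent uniform random numbers, and $h(s,\omega_t)$ has law $\pi(\cdot|s)$.

Let $u(s,a)\in\mathbb R^d$ be a known function such that, at every state $s$ of time $t$,
$$\sum_a\pi(a|s)u(s,a)=0,\qquad \sum_a\pi(a|s)\|u(s,a)\|^2\le\phi_t^2. \tag{1}$$
Write $u_t=u(s_t,a_t)$, and let $A_\pi$ be the advantage function. We want to estimate
$$g=\sum_{t=1}^Hg_t,\qquad g_t=\mathbb E[u_tG]=\mathbb E[u_tA_\pi(s_t,a_t)].$$
If $u=\nabla_\theta\log\pi_\theta$, then $g$ is the policy gradient. If $u=\tilde\pi/\pi-1$ for a policy $\tilde\pi$ supported within $\pi$, then $g$ is the surrogate improvement $L_\pi(\tilde\pi)-\eta(\pi)$ of TRPO. In that case (1) is a per-state $\chi^2$ trust region.

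A *split* is a pair $\sigma=(S,T)$ of subsets of $[H]$, with $S$ nonempty. It describes two trajectories that use independent copies of $\omega_t$ for $t\in S$ and of $\xi_t$ for $t\in T$, and share all other random numbers. If their returns are $G$ and $G'$, the variance of the split is
$$\mathcal V_\sigma=\tfrac12\mathbb E(G-G')^2 .$$
Three kinds of split will recur.

- The *vine split* $(\{t\},\emptyset)$ redraws one action and uses CRN afterwards.
- The *reset split at $t$* has $S=T=\{t,\dots,H\}$. It needs no CRN, and its variance is the expected variance of the future return given $s_t$.
- The *root split* $([H],\emptyset)$ redraws all actions in a common environment.

An *instance* consists of the MDP, the simulator, the policy and $u$. Fix numbers $\phi_t>0$, a family $\mathcal F$ of splits whose sets $S_\sigma$ cover $[H]$, and numbers $v_\sigma>0$. Let $\mathcal C$ be the class of instances that satisfy (1) and have $\mathcal V_\sigma\le v_\sigma$ for all $\sigma\in\mathcal F$. Neither the number of states nor the size of the rewards is otherwise restricted.

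An *estimator* knows $\pi,h,u$ and these bounds. It runs $n$ rollouts, choosing every action and every random number adaptively, and it observes states and rewards. It can restore a state by replaying the choices that led there, so each branch of a tree counts as one rollout. The minimax error is
$$\mathcal R_n=\inf_{\hat g}\ \sup_{\mathcal C}\ \mathbb E\|\hat g-g\|^2 .$$

## 3 Exact Minimax Error for General Branching Schemes

Define
$$\Gamma=\max\Big\{\sum_{t=1}^H\phi_tx_t\ :\ \sum_{t\in S_\sigma}x_t^2\le v_\sigma\text{ for all }\sigma\in\mathcal F\Big\}. \tag{2}$$

**Theorem 1.** *For every class $\mathcal C$ as above, every dimension $d\ge1$ and every $n\ge2$,*
$$\mathcal R_n=\frac{\Gamma^2}{\big(1+\sqrt{\lfloor n/2\rfloor}\big)^2}.$$

The proof is in Appendix A. The lower bound hides a sign and a large reward offset behind each initial state, so that learning one sign takes two rollouts. The offsets matter only for the constant. Without them the lower bound is still $\Gamma^2/(1+\sqrt n)^2$, even if the estimator is told the exact $Q$-values at every state it visits.

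The upper bound rests on Algorithm 1. A plain score-function estimator multiplies a sum of scores $M$ by $G-G'$, and these two factors may be large together. Algorithm 1 oversamples pairs with large $\|M\|$ and corrects by an importance weight. This separates the two factors exactly.

> **Algorithm 1: tilted pair for a split $(S,T)$ and coefficients $(c_t)_{t\in S}$, not all zero**
>
> Set $\Lambda=2\sum_{t\in S}c_t^2\phi_t^2$, $M=0$ and $W=\Lambda$.
>
> Generate the first trajectory of the split, then the second. At each time $t\in S$, in state $s$, choose the action as follows.
>
> 1. Let $\Delta(a)=c_tu(s,a)$ on the first trajectory and $\Delta(a)=-c_tu(s,a)$ on the second.
> 2. Let $W'=W-\sum_a\pi(a|s)\|\Delta(a)\|^2$.
> 3. Draw $a$ with probability $\pi(a|s)\,\dfrac{\|M+\Delta(a)\|^2+W'}{\|M\|^2+W}$.
> 4. Set $M\leftarrow M+\Delta(a)$ and $W\leftarrow W'$.
>
> Return $X=\dfrac{\Lambda\,(G-G')\,M}{2(\|M\|^2+W)}$.

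**Lemma 1.** *On every instance satisfying (1), Algorithm 1 has*
$$\mathbb EX=\sum_{t\in S}c_tg_t,\qquad \mathbb E\|X\|^2\le\mathcal V_\sigma\sum_{t\in S}c_t^2\phi_t^2 .$$

The dual of (2) tells us which splits to use. Let $x$ be a maximizer. The origin is strictly feasible, so there are Lagrange multipliers $\lambda_\sigma\ge0$ such that
$$\phi_t=p_tx_t,\quad\text{where } p_t=\sum_{\sigma:\,t\in S_\sigma}\lambda_\sigma,\qquad\text{and}\qquad \lambda_\sigma\Big(v_\sigma-\sum_{t\in S_\sigma}x_t^2\Big)=0. \tag{3}$$
It follows that $p_t>0$ and $\Gamma=\sum_tp_tx_t^2=\sum_\sigma\lambda_\sigma v_\sigma$.

To form one sample, draw $\sigma$ with probability $\lambda_\sigma v_\sigma/\Gamma$, run Algorithm 1 with $c_t=1/p_t$, and multiply its output by $\Gamma/v_\sigma$. With $m=\lfloor n/2\rfloor$ independent samples $U_1,\dots,U_m$, the optimal estimator is
$$\hat g=\frac{U_1+\dots+U_m}{m+\sqrt m}. \tag{4}$$
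Dividing by $m$ instead gives an unbiased estimator with error at most $\Gamma^2/m$.

If $\mathcal F$ consists of the vine splits alone, then $\Gamma=\sum_t\phi_t\sqrt{v_t}$. A tilted vine with two branches, placed at time $t$ with probability proportional to $\phi_t\sqrt{v_t}$, is then optimal. Bounds for other splits can lead to a very different design, as we now show.

## 4 Resets without Common Random Numbers

In this section $\phi_t=1$, and $\mathcal F$ consists of all reset splits. Their true variances are nonincreasing in time, so we take bounds $v_1\ge\dots\ge v_H>0$ and call them a *profile*. Put $v_{H+1}=0$.

**Proposition 1.** *Let $\hat v$ be the greatest convex minorant of $v$ on $\{1,\dots,H+1\}$. Then*
$$\Gamma=\sum_{t=1}^H\sqrt{\hat v_t-\hat v_{t+1}},\qquad\text{and}\qquad \frac14\sum_{t=1}^H\sqrt{\frac{v_t}t}\le\Gamma\le2\sum_{t=1}^H\sqrt{\frac{v_t}t}.$$

The optimal estimator branches only at corners of $\hat v$, and it credits the return difference to every later action. It makes no use of CRN, although Theorem 1 allows its competitors to do so. If we count $N\ge2H$ simulator transitions instead of rollouts, and allow any visited state to be restored for free, the minimax error is $\Theta(H\Gamma^2/N)$. These statements are proved in Appendix B.

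Restoring arbitrary states is a strong demand on a simulator. Suppose instead that we have a set of *checkpoints* $R\subseteq[H]$ with $1\in R$. An *$R$-restricted* estimator starts each rollout from a fresh initial state or from a visited state whose time is in $R$. It chooses actions freely, but every transition uses fresh noise. Let $\mathcal R_n(R)$ be the minimax error of such estimators over the same class $\mathcal C$, and define
$$\Gamma_R=\max\Big\{\sum_tx_t\ :\ \sum_{i\ge t}x_i^2\le v_t\text{ for all }t\in R\Big\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every profile, every checkpoint set $R$ and every $n\ge\max(2,v_1/v_H)$,*
$$c\,\frac{\Gamma_R^2}n\le\mathcal R_n(R)\le\frac{2\Gamma_R^2}n .$$

Thus, for large $n$, a variance bound at a time outside $R$ is worth at most a constant factor, even though every instance satisfies it. The proof, in Appendix C, hides a weak signal under Gaussian noise at geometrically decreasing scales. It shows that each rollout reveals a bounded amount of information, whatever the shape of the adaptively grown tree.

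**Corollary 1.** *Let $H\ge2$, $k\ge1$ and $q=\lceil H^{1/k}\rceil$. The checkpoints $R=\{1,q,\dots,q^{k-1}\}\cap[H]$ satisfy $\Gamma_R^2\le q\,\Gamma^2$ for every profile. Conversely, every set of at most $k$ checkpoints has a profile with $v_1/v_H\le H$ and $\Gamma_R^2\ge H^{1/k}\Gamma^2/8$.*

So $\Theta(\log H)$ fixed checkpoints are necessary and sufficient to match unrestricted resets within a constant factor, on all profiles and for large $n$. Resets to the initial state alone can cost a factor of order $H$, however the data are processed.

## 5 Comparison with the Original Estimators

We test both original estimators on the following instance. Let $H\ge4$. The actions are $\pm1$, the policy is uniform, $h$ does not depend on the state, and $u(s,a)=a$. The state records the past actions. The only reward is the terminal one,
$$G=a_1+H^{-1/2}a_2a_3\cdots a_H. \tag{5}$$
Here $g=1$. The reset variances are $v_1=1+1/H$ and $v_t=1/H$ for $t\ge2$. By Cauchy–Schwarz, $\Gamma\le\sqrt{1+1/H}+\sqrt{1-1/H}\le2$. The estimator (4) therefore has error at most $8/n$.

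### 5.1 Single Path

With a constant baseline $b$, the single path estimator averages $(G-b)\sum_ta_t$. As a multilinear polynomial in the actions, $(\sum_ta_t)^2$ has only terms of degree $0$ and $2$, while $(G-b)^2$ has no term of degree $2$. The second moment is thus $H(1+1/H+b^2)$, and the error on (5) is at least $H/n$.

### 5.2 Vine

A vine sample draws a time $t$ from a distribution $\nu$ of full support and follows an on-policy trunk to $s_t$. It then draws $K\ge2$ actions $a^1,\dots,a^K$ independently from $\pi(\cdot|s_t)$. Each is continued to the end, with one fresh sequence of random numbers common to all $K$ branches. If the returns are $G^1,\dots,G^K$, with mean $\bar G$, the sample is
$$Y=\frac1{\nu_t(K-1)}\sum_{j=1}^Ku(s_t,a^j)(G^j-\bar G).$$
For $u=\nabla_\theta\log\pi_\theta$, this is the gradient of the self-normalized estimator of Schulman et al. (2015), rescaled so that $\mathbb EY=g$.

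The vine estimator averages $n/K$ samples, and we do not charge for its trunks. Samples may share a trunk, given which they are independent and identically distributed. Their covariances are then nonnegative, so the error is at least
$$\frac Kn\big(\mathbb E\|Y\|^2-\|g\|^2\big). \tag{6}$$

On (5), condition on $t$ and on the actions at all other times. The conditional mean of $\nu_tY$ is $1$ if $t=1$ and $\pm H^{-1/2}$ otherwise. By the inequalities of Jensen and Cauchy–Schwarz,
$$\mathbb EY^2\ge\frac1{\nu_1}+\sum_{t\ge2}\frac1{H\nu_t}\ge\Big(1+\frac{H-1}{\sqrt H}\Big)^2\ge H+1 .$$
The error is therefore at least $2H/n$, for every $\nu$ and $K$.

One might expect the vine to win on problems where CRN works well. In the tabular case with uniform $\nu$, there is no problem on which it wins by much.

**Theorem 3.** *Let $H\ge2$, and let $u$ be the score of a softmax policy with one logit per state-action pair. Let $\nu$ be uniform, and let $n$ be a multiple of $2K$. Consider the average of $n/2$ runs of Algorithm 1 with the root split and $c_t=\phi_t=1$. On every MDP and every simulator, its mean squared error is at most $2H/(H-1)$ times that of the vine estimator. For $K=2$, the factor can be replaced by $1$.*

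The reason is the Efron–Stein inequality. If CRN makes every vine split quiet, it also makes the root split quiet. See Appendix D.

## 6 Practical Algorithm

The estimator (4) needs the variance bounds. In the setting of Section 4 we can dispense with them at a logarithmic cost. Let $L=\lfloor\log_2H\rfloor+1$, and average independent repetitions of these steps:

1. Draw $j$ uniformly from $\{0,\dots,L-1\}$.
2. Run Algorithm 1 with the reset split at $2^j$, taking $c_t=1$ for $2^j\le t<2^{j+1}$ and $c_t=0$ afterwards.
3. Multiply the output by $L$.

By Lemma 1, the result is unbiased and has second moment at most $L\sum_j2^jv_{2^j}$. Since $v$ is nonincreasing,
$$\sqrt{2^jv_{2^j}}\le2\sum_{2^{j-1}<t\le2^j}\sqrt{v_t/t}.$$
Proposition 1 then bounds the second moment by $64L\Gamma^2$. This one procedure is within a factor $O(\log H)$ of the minimax error for every profile. It uses $L$ checkpoints, no CRN and no learned value function.

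## 7 Connections with Prior Work

Ng and Jordan (2000) used fixed random numbers for policy search. Glasserman and Yao (1992) studied when CRN helps, and Greensmith et al. (2004) analyzed baselines for policy gradients. Guo et al. (2025) proposed Monte Carlo advantages for segments of a trajectory, an idea that Section 6 uses with segments of doubling length.

The closest recent work studies particular estimators. Sakib (2026) gives a condition under which shared noise helps a group gradient, and an example where it does not. Kim et al. (2026) identify a variance floor for groups with shared noise, which only further independent episodes reduce. The lower bound in Theorem 1 exploits a floor of this kind. Samanta et al. (2026) prove a sample lower bound for a random-reset estimator in a one-step MDP. Paczolay et al. (2026) and Cesani et al. (2026) prove lower bounds for policy optimization as a whole, and the former allow two experiments to share randomness. To our knowledge, the minimax error over adaptive branching schemes and its dependence on checkpoints have not been determined before.

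Several ingredients are classical. The quantity $\mathcal V_\sigma$ is an unnormalized total sensitivity index (Jansen, 1999). Two evaluations with common noise give optimal rates in zeroth-order convex optimization (Duchi et al., 2015). The shrinkage in (4) and its least favorable prior are due to Hodges and Lehmann (1950). Sampling in proportion to a squared norm appears in weighted least squares (Cohen and Migliorati, 2017), and Algorithm 1 does this sequentially through a Doob transform. Papini et al. (2024) also choose the behavior policy to reduce gradient variance. Sampling a single random level, as in Section 6, follows Rhee and Glynn (2015).

## 8 Discussion

Under variance constraints, the best use of resets and CRN is determined by the convex program (2), and two rollouts per episode suffice. The vine of TRPO corresponds to one choice of splits in this program, and that choice can lose a factor of order $H$.

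Our results concern one estimate at a fixed policy, with a finite horizon and a bound (1) that holds at every state. The worst case ranges over arbitrarily large state spaces, so it does not reflect what a critic may gain by generalizing on a structured problem. Theorem 3 does not cover truncated branches, which trade bias for cost. It would be useful to replace (1) by a bound on average over states, as the practical form of TRPO does with its constraint.

## A Proof of the Minimax Formula

We first show that Algorithm 1 is an importance sampler whose density is at least $\|M\|^2/\Lambda$. This gives the upper bound. We then reduce the lower bound to estimating the bias of a coin.

### A.1 Proof of Lemma 1

Let $\mathbb P$ be the on-policy law of the split, and let $\mathbb Q$ be the law under Algorithm 1. Condition on all transition noise, including $\xi_0$, and on the shared action noise. These have the same law under $\mathbb P$ and $\mathbb Q$. The remaining $2|S|$ actions are drawn one at a time, each at a state determined by the earlier draws.

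Let $D_i$ be the value of $\|M\|^2+W$ after $i$ draws, so that $D_0=\Lambda$. By (1), the total amount subtracted from $W$ is at most $\Lambda$. Hence $W\ge0$ throughout. Since $\Delta$ has mean zero under $\pi$,
$$\sum_a\pi(a|s)\big(\|M+\Delta(a)\|^2+W'\big)=\|M\|^2+W .$$
Thus step 3 defines a probability distribution, and $(D_i)$ is a nonnegative $\mathbb P$-martingale.

Write $D$ and $M$ for the final values. The ratios in step 3 telescope to $d\mathbb Q/d\mathbb P=D/\Lambda$. Also $D\ge\|M\|^2$, so $M=0$ wherever $D=0$. Therefore
$$\mathbb E_{\mathbb Q}X=\tfrac12\mathbb E_{\mathbb P}[(G-G')M],$$
$$\mathbb E_{\mathbb Q}\|X\|^2=\frac\Lambda4\,\mathbb E_{\mathbb P}\Big[(G-G')^2\frac{\|M\|^2}D\mathbf 1_{D>0}\Big]\le\frac\Lambda2\mathcal V_\sigma .$$
The second line is the claimed bound.

For the mean, note that $M=\sum_{t\in S}c_t(u_t-u_t')$, where $u'_t$ refers to the second trajectory. For $t\in S$, neither $s_t$ nor $G'$ depends on the first trajectory's $\omega_t$. Integrating over that variable gives $\mathbb E_{\mathbb P}[u_tG']=0$. Similarly, $\mathbb E_{\mathbb P}[u_t'G]=0$. Hence $\mathbb E_{\mathbb P}[(G-G')(u_t-u_t')]=2g_t$. ∎

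### A.2 Upper Bound

If $\lambda_\sigma>0$, then (3) gives $\sum_{t\in S_\sigma}\phi_t^2/p_t^2=\sum_{t\in S_\sigma}x_t^2=v_\sigma$. By Lemma 1, each sample $U$ satisfies
$$\mathbb E\big[\|U\|^2\,\big|\,\sigma\big]\le\frac{\Gamma^2}{v_\sigma^2}\,\mathcal V_\sigma v_\sigma\le\Gamma^2,\qquad \mathbb EU=\sum_\sigma\lambda_\sigma\sum_{t\in S_\sigma}\frac{g_t}{p_t}=g .$$
Adding the variance and the squared bias of (4),
$$\mathbb E\|\hat g-g\|^2=\frac{m(\mathbb E\|U\|^2-\|g\|^2)+m\|g\|^2}{(m+\sqrt m)^2}\le\frac{\Gamma^2}{(1+\sqrt m)^2}.$$

### A.3 Lower Bound

It suffices to treat $d=1$, since the other coordinates of $u$ can be set to zero.

**The instances.** Let $x$ maximize (2). The initial state is a uniform label $i\in[B]$, and later states record $i$ and all past actions. The actions are $\pm1$, the policy is uniform, $h$ does not depend on the state, and $u_t=\phi_ta_t$. The only reward is terminal:
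$$G=o_i+z_i\langle x,a\rangle,\qquad o_i\in\mathbb R,\quad z_i\in\{-1,1\}.$$
Then $\mathcal V_\sigma=\sum_{t\in S_\sigma}x_t^2\le v_\sigma$, so every such instance is in $\mathcal C$. Its target is $g=\Gamma\bar z$, where $\bar z$ is the mean of the $z_i$. We may clip any estimator to $[-\Gamma,\Gamma]$.

Draw $\beta$ so that $(1+\beta)/2$ has law $\mathrm{Beta}(\sqrt m/2,\sqrt m/2)$. Given $\beta$, draw the $z_i$ independently with mean $\beta$. Draw the $o_i$ independently and uniformly from $[-C,C]$.

**Reduction to $m$ signs.** Given $\beta$, the signs and the past, the first return seen at a label is uniform on a translate of $[-C,C]$ by at most $\|x\|_1$. If that return came from actions $a$, a later return at the same label from actions $a'$ differs from it by $z_i\langle x,a'-a\rangle$.

Define an ideal experiment in which each first return is an independent uniform draw from $[-C,C]$, and later returns follow the same rule. The two experiments can be coupled to agree except with probability at most $n\|x\|_1/(2C)$.

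In the ideal experiment, $z_i$ is first needed when a second return is seen at label $i$. This happens for at most $m=\lfloor n/2\rfloor$ labels. Until it is needed, $z_i$ is independent of the past given $\beta$. The ideal experiment can therefore be simulated from $m$ independent signs of mean $\beta$.

**The Bayes risk.** Given those signs, the posterior mean of $\beta$ is their sum divided by $m+\sqrt m$. For every $\beta$, its mean squared error is
$$\frac{m(1-\beta^2)+m\beta^2}{(m+\sqrt m)^2}=\frac1{(1+\sqrt m)^2}.$$
No estimator of $\beta$ has smaller average error. All losses are at most $4\Gamma^2$, and $\mathbb E|\bar z-\beta|\le B^{-1/2}$. Hence, in the real experiment,
$$\mathbb E(\hat g-g)^2\ge\frac{\Gamma^2}{(1+\sqrt m)^2}-4\Gamma^2\Big(\frac{n\|x\|_1}{2C}+\frac1{\sqrt B}\Big).$$
Letting $B,C\to\infty$ proves Theorem 1. ∎

This argument counts only the distinct terminal states whose rewards are observed. For the remark after Theorem 1, set $o_i=0$. A rollout and all its exact $Q$-values then reveal at most one sign, and the same calculation applies with $n$ in place of $m$.

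## B The Convex Program for Resets

**Proof of Proposition 1.** Put $x_t=\sqrt{\hat v_t-\hat v_{t+1}}$. A small positive multiple of $H+1-t$ is a convex minorant of $v$, so $\hat v_H>0=\hat v_{H+1}$. By convexity, $x$ is positive and nonincreasing. It is feasible because $\sum_{i\ge t}x_i^2=\hat v_t\le v_t$.

Let $p_t=1/x_t$, $p_0=0$ and $\lambda_t=p_t-p_{t-1}\ge0$. If $\lambda_t>0$, then $t$ is the left endpoint or a corner of $\hat v$, so $\hat v_t=v_t$. Thus (3) holds, and $x$ is optimal.

For the upper estimate, let $j=\lceil t/2\rceil$. The interval $[j,t]$ contains at least $j$ indices, so $jx_t^2\le v_j$. Each $j$ arises from at most two values of $t$. Summing gives $\Gamma\le2\sum_j\sqrt{v_j/j}$.

For the lower estimate, cut $[H]$ into consecutive blocks $I_j$ with first elements $t_j$, starting a new block as soon as $v_t\le v_{t_j}/2$. Set $y_t=\frac12\sqrt{v_{t_j}/|I_j|}$ on $I_j$. For $t\in I_j$,
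$$\sum_{i\ge t}y_i^2\le\tfrac14\sum_{l\ge j}v_{t_l}\le\tfrac12v_{t_j}<v_t .$$
So $y$ is feasible, and $\Gamma\ge\frac12\sum_j\sqrt{v_{t_j}|I_j|}$. Finally, $\sum_{t\in I_j}\sqrt{v_t/t}\le2\sqrt{v_{t_j}|I_j|}$. ∎

**Counting transitions.** A budget of $N$ transitions pays for $\lfloor N/H\rfloor$ rollouts, which gives error $O(H\Gamma^2/N)$. For the lower bound, replace $x_t$ by zero for $t>\lceil H/2\rceil$ in Appendix A.3, and let the state ignore those actions. Since $x$ is nonincreasing, its remaining sum is at least $\Gamma/2$. Each new terminal state now costs at least $H/2$ transitions, so at most $2N/H$ of them are reached. The error is at least $\Gamma^2/\big(4(1+\sqrt{N/H})^2\big)$.

**Proof of Corollary 1.** Let $x$ be feasible for $\Gamma_R$ with the geometric checkpoints. Define $y_j\ge0$ by $y_j^2=\sum_{t:\lceil t/q\rceil=j}x_t^2$. By Cauchy–Schwarz, $\sum_tx_t\le\sqrt q\sum_jy_j$. It remains to check that $y$ is feasible for $\Gamma$.

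Let $t=(j-1)q+1\le H$. Then $t<q^k$, so the largest power $\tau$ of $q$ with $\tau\le t$ belongs to $R$. Also $\tau>t/q>j-1$. Hence
$$\sum_{l\ge j}y_l^2=\sum_{i\ge t}x_i^2\le v_\tau\le v_j .$$

For the converse, the ratios of consecutive elements of $R\cup\{H+1\}$ multiply to $H+1$. Some consecutive pair $a<b$ therefore has $b/a\ge H^{1/k}$. Take $v_t=1$ for $t\le a$ and $v_t=1/H$ afterwards. Then $\Gamma\le\sqrt a+1\le2\sqrt a$. The vector equal to $(b-1)^{-1/2}$ before time $b$ and zero afterwards is feasible for $\Gamma_R$. So $\Gamma_R^2\ge b-1\ge b/2$, and $\Gamma_R^2/\Gamma^2\ge b/(8a)$. ∎

## C Proof of the Checkpoint Bound

For the upper bound in Theorem 2, apply (4) with the reset splits at times in $R$. This estimator is $R$-restricted, and its error is at most $\Gamma_R^2/(1+\sqrt m)^2\le2\Gamma_R^2/n$.

For the lower bound, we divide time into blocks and put one noise variable just after the last checkpoint of each block. An estimator then cannot change the actions in a block without redrawing that block's noise.

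**Blocks.** Let $t_1=1$, and let $t_{j+1}$ be the first checkpoint with $v_{t_{j+1}}\le v_{t_j}/4$. When none exists, put $J=j$ and $t_{J+1}=H+1$. Define
$$I_j=[t_j,t_{j+1}),\qquad w_j=\sqrt{v_{t_j}},\qquad \ell_j=\max(R\cap I_j).$$
Then $w_{j+1}\le w_j/2$ and $v_{\ell_j}>w_j^2/4$. Cauchy–Schwarz on each block gives
$$\Gamma_R\le\sum_jw_j\sqrt{|I_j|}. \tag{7}$$

**The instances.** There is one initial state. The actions are $\pm1$, the policy is uniform, and $u_t=a_t$. The transition out of time $\ell_j$ draws a uniform label $i_j\in[B]$. The state records all actions and labels so far. The only reward is terminal:
$$G=\frac14\sum_{j=1}^Jw_j\Big(z_j(i_j)+\beta\operatorname{sgn}\sum_{t\in I_j}a_t\Big),\qquad \beta=\pm\frac1{\sqrt{32n}}.$$
We choose the sign of $\beta$ uniformly and fill the tables $z_j$ with independent standard Gaussians.

With probability tending to one as $B\to\infty$, every table has empirical variance at most $2$. We check that the instance is then in $\mathcal C$. Fix $t$, and let $j$ be the first index with $\ell_j\ge t$. The labels contribute at most
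$$\frac2{16}\sum_{l\ge j}w_l^2\le\frac{w_j^2}6\le\frac23v_t$$
to the variance of $G$ given $s_t$. They contribute nothing if there is no such $j$. The actions are independent of the labels, and they contribute at most $\beta^2v_1/12\le v_H/3$, because $n\ge v_1/v_H$. The total is at most $v_t$.

A sum $Z$ of $l$ uniform signs has $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{l/3}$. By (7), the target is therefore $g=\pm g_*$, where
$$g_*=\frac{|\beta|}4\sum_jw_j\,\mathbb E\Big|\sum_{t\in I_j}a_t\Big|\ge\frac{|\beta|\,\Gamma_R}{4\sqrt3}.$$
Clip the estimator to $[-g_*,g_*]$, and assume without loss of generality that every rollout runs to the end.

Two fresh draws for the same block give the same label with probability at most $Jn^2/B$ over the whole experiment. The loss is bounded, so as $B\to\infty$ we may ignore both this event and the event that a table has large variance. It suffices to study the ideal experiment in which every fresh draw receives a new independent Gaussian.

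**The tree.** Call each fresh draw a *node*. A rollout starting in block $j$ inherits the first $j-1$ nodes of an earlier rollout and creates new nodes for blocks $j,\dots,J$. There is no checkpoint strictly between $\ell_j$ and $t_{j+1}$. Hence all rollouts through a node $e$ have the same actions in its block. Let $\epsilon_e\in\{-1,0,1\}$ be the sign of their sum, and let $Z_e$ be the node's Gaussian. The return of rollout $i$ is
$$\tfrac14\langle\alpha_i,Z+\beta\epsilon\rangle,$$
where the vector $\alpha_i$ equals $w_j$ at that rollout's node in block $j$ and is zero elsewhere.

Let $\Pi$ be the orthogonal projection onto the span of $\alpha_1,\dots,\alpha_n$. We claim that, for every possible tree,
$$\|\Pi\epsilon\|^2\le8n. \tag{8}$$
Maintain a partition of the nodes into segments, each lying in consecutive blocks along one rollout, so that every rollout is a union of segments. A new rollout cuts at most one old segment in two and adds one new segment. At the end there are at most $2n$ segments.

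Give each segment the vector with entries $w_j$ on its nodes. These vectors are orthogonal, and their span contains every $\alpha_i$. For a segment starting in block $j$, the squared length of the projection of $\epsilon$ onto its vector is at most $(\sum_{l\ge j}w_l)^2/w_j^2\le4$. This proves (8).

**Information.** Each $\alpha_i$ involves a new node, so these vectors are linearly independent. Let $e_1,\dots,e_n$ be their Gram–Schmidt orthonormalization. Before return $i$ is observed, both $e_i$ and $\langle e_i,\epsilon\rangle$ are determined by the history. Given that history, observing the return is equivalent to observing $\langle e_i,Z+\beta\epsilon\rangle$.

The history depends on $Z$ only through its successive components along $e_1,\dots,e_{i-1}$. By induction, the component of $Z$ orthogonal to these vectors is conditionally standard Gaussian. The new observation thus has conditional law $\mathcal N(\beta\langle e_i,\epsilon\rangle,1)$.

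Let $\mathbb P_\pm$ be the laws of the full history for the two signs of $\beta$. The chain rule and (8) give
$$D_{\rm KL}(\mathbb P_+\|\mathbb P_-)=2\beta^2\,\mathbb E_+\sum_i\langle e_i,\epsilon\rangle^2=2\beta^2\,\mathbb E_+\|\Pi\epsilon\|^2\le\tfrac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(\hat g-g_*)^2+(\hat g+g_*)^2\ge2g_*^2$, the error averaged over the two signs is at least
$$\frac{g_*^2}2\ge\frac{\Gamma_R^2}{3072\,n}.$$
This proves Theorem 2. ∎

## D Proof of the Comparison with the Vine

Let $e_{s,a}$ denote the coordinate vector of a logit. The score is $u(s,a)=e_{s,a}-\sum_b\pi(b|s)e_{s,b}$, so (1) holds with $\phi_t=1$. Write $\mathcal V_t$ for the variance of the vine split at $t$, and $\mathcal V_{\rm root}$ for that of the root split.

The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that a square-integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_t\mathbb E(F-F^{(t)})^2$, where $F^{(t)}$ redraws variable $t$. Apply it to $G$ as a function of $\omega$, with $\xi$ fixed, and average over $\xi$. This gives $\mathcal V_{\rm root}\le\sum_t\mathcal V_t$. By Lemma 1, the output $X$ for the root split is unbiased and satisfies
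$$\mathbb E\|X\|^2\le H\sum_t\mathcal V_t. \tag{9}$$

Now consider a vine sample at a state $s$ of time $t$. The deviations $G^j-\bar G$ sum to zero, so
$$Y=\frac H{K-1}\sum_je_{s,a^j}(G^j-\bar G).$$
Under CRN, branches with the same action have the same return. Every cross term in $\|Y\|^2$ is therefore zero or a square, and
$$\|Y\|^2\ge\frac{H^2}{(K-1)^2}\sum_j(G^j-\bar G)^2 .$$
Given $t$, the last sum has mean $(K-1)\mathcal V_t$. Averaging over $t$ and using (9),
$$\mathbb E\|X\|^2\le(K-1)\,\mathbb E\|Y\|^2. \tag{10}$$
The average of $n/2$ copies of $X$ has error $\frac2n(\mathbb E\|X\|^2-\|g\|^2)$. For $K=2$, (10) shows that this is at most (6).

For general $K$, the vectors $g_t$ involve disjoint sets of logits and are orthogonal. Since $\mathbb E[Y|t]=Hg_t$, Jensen's inequality gives $\mathbb E\|Y\|^2\ge H\|g\|^2$. Hence (6) is at least $\frac Kn(1-1/H)\,\mathbb E\|Y\|^2$. By (10), the root estimator has error at most $\frac{2(K-1)}n\mathbb E\|Y\|^2$. Comparing these two bounds proves Theorem 3. ∎
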